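\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\oP}{o_{\P}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\agg}{\mathrm{agg}}
\newcommand{\sw}{\mathsf w}
\newcommand{\sx}{\mathsf x}
\newcommand{\spr}{\mathsf p}
\newcommand{\sL}{\mathsf L}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\KL}{KL}
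\DeclareMathOperator{\kl}{kl}

\title{\textbf{The price of aggregation in lazy network processes: minimax constants in operator norm and a sharp community threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a lazy network process on $n$ vertices, each pair keeps its state with probability $\alpha$ and is otherwise redrawn according to a mean matrix $P$. Chatterjee et al.\ (2022) bound the operator-norm distance between $P$ and the average of $T$ snapshots. We ask how much better any estimator can do, given either all the snapshots or only their sum. Let $\alpha$ be fixed and known, let $n,T\to\infty$, and put $N=1+(T-1)(1-\alpha)$. Suppose that expected degrees are at most $d=o(n)$, that edge probabilities are at most $\rho\ge 3d/n$, and that $\min(Nd,d/\rho)\gg\log^6n$. Outside two critical windows the minimax error is $(c+o(1))\sqrt{d/N}$, and we determine $c$ with no structural assumption on $P$. For $\rho=3d/n$, aggregation costs nothing to first order if $Nd\ll n^{2/3}$. It costs exactly a factor $\sqrt{1+\alpha}$ if $n^{2/3}\ll Nd\ll n$, although each aggregated entry then still carries almost all the Fisher information. For $\rho=1$, the plain average is asymptotically minimax among functions of the sum, but not among all estimators. Under the same growth conditions, with $N\rho\to0$, we also find the exact threshold for weak recovery of two communities from the sum when pairs have unknown random effects.
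\end{abstract}

\section{Introduction}\label{sec:intro}

A network that is recorded repeatedly is often analysed through one weighted graph, in which each pair of vertices carries the number of snapshots where it was linked. For independent, identically distributed snapshots with independent edges this costs nothing, since the counts are sufficient. When links persist, a count of ten may come from one long contact or from several short ones. We measure the resulting loss in the following model of \citet{CCMNB}, taken here without loops.

\begin{definition}[Lazy inhomogeneous Erd\H{o}s--R\'enyi process]
Let $P=(p_{ij})\in[0,1]^{n\times n}$ be symmetric with zero diagonal, and let $\alpha\in(0,1)$. In the \emph{lazy IER process} $A^{(1)},\dots,A^{(T)}$, the pairs $i<j$ evolve independently. The entry $A^{(1)}_{ij}$ is Bernoulli$(p_{ij})$. At each later step it is copied with probability $\alpha$, and is replaced by a fresh Bernoulli$(p_{ij})$ variable with probability $\beta:=1-\alpha$.
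\end{definition}

Let $A=(a_{ij})=\sum_tA^{(t)}$ be the aggregated adjacency matrix, $d_{\max}$ the largest row sum of $P$, and $\|\cdot\|$ the operator norm. Theorem 2.1(A) of \citet{CCMNB} states that if $Td_{\max}>C\log^3n$, then with high probability
\begin{equation}\label{eq:source}
\|A/T-P\|\le C_1(\alpha)\sqrt{d_{\max}\log n/T}.
\end{equation}
One can try to improve this by analysing $A/T$ more sharply, by using another function of $A$, or by returning to the snapshots. Our subject is the limit of the last two approaches. Put
\[
N:=1+(T-1)\beta,\qquad \cP(d,\rho):=\{P:\ d_{\max}\le d,\ \max_{i,j}p_{ij}\le\rho\}.
\]
Thus $N$ is the expected number of fresh draws per pair. With $q=1-p$, also put
\begin{equation}\label{eq:kappa}
\kappa(p):=q\,\frac{\alpha+\beta^2pq}{\alpha+(1-3\alpha)pq}.
\end{equation}
The following special cases give the shape of our main result.

\begin{theorem}\label{thm:sketch}
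Let $\alpha$ be fixed and known, and let $n,T\to\infty$ with $d=o(n)$ and $\min(Nd,d/\rho)\gg\log^6n$. In each case below, the minimax operator-norm error over $\cP(d,\rho)$ is $(c+o(1))\sqrt{d/N}$ in probability.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\hline
class & regime & $c$, all snapshots & $c$, only $A$\\
\hline
$\rho=3d/n$ & $Nd\ll n^{2/3}$ & $1$ & $1$\\
$\rho=3d/n$ & $n^{2/3}\ll Nd\ll n$ & $1$ & $\sqrt{1+\alpha}$\\
$\rho=3d/n$ & $Nd\gg n$ & $2$ & $2\sqrt{1+\alpha}$\\
$\rho=1$ & & $2\sqrt{\max_p\kappa(p)}$ & $2\sqrt{1+\alpha}$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

Theorem \ref{thm:main} gives the precise statement, for general $\rho$.

\begin{remark}
The second row is the least expected. If $Np_{ij}\to0$, a pair that is ever linked is almost always linked for a single spell, whose length is noise. Replacing $a_{ij}/T$ by $\one\{a_{ij}>0\}/N$ removes a factor $1+\alpha$ from the variance, and $a_{ij}$ has asymptotically the same Fisher information as the whole path. However, this step creates a bias of about $-Np_{ij}^2/2$, and biases add along a row while noise cancels. Beyond $Nd\asymp n^{2/3}$, no processing of $A$ can remove the bias without bringing back the whole factor $1+\alpha$.
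\end{remark}

\begin{remark}
The last row is the class of \citet{CCMNB}, which constrains only $d_{\max}$. There $A/T$ attains the constant $2\sqrt{1+\alpha}$, so no function of $A$ improves on it in the worst case. Since $\kappa(0)=1$, $\kappa'(0)=\alpha$ and $\kappa(p)\le(1+\alpha)q$, we have $1<\max\kappa<1+\alpha$. Hence the snapshots do allow an improvement, though the constant stays above $2$. The hardest networks contain a block of constant density. As $\alpha\uparrow1$, this density tends to $1-1/\sqrt2$ and $\max\kappa$ tends to $(1+\sqrt2)/2$.
\end{remark}

\subsection{Related works}

The closest work is that of \citet{MRY}. They estimate an incoherent low-rank matrix in additive i.i.d.\ noise, and show that the minimax operator-norm constant is set by the Fisher information of one entry. Their class makes the quadratic bias of an entrywise transformation negligible, as in our first row. Without the rank constraint, their upper and lower bounds differ by a factor of up to two. We borrow their reduction of the lower bound to the estimation of row sums. Our eigenvalue shrinker is the one used there and by \citet{GD}.

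The constant $2$ for the norm of a sparse centred matrix is known from \citet{LvHY} and \citet{BBK}, and we claim no novelty for the resulting bound on $A/T$. Our main random matrix input is the spectral inclusion theorem of \citet{BvH}. \citet{BCSvH} use such results to locate outliers of nonhomogeneous spiked matrices. Minimax rates, without exact constants, are studied for sparse Bernoulli tensors in spectral norm by \citet{ZZ}, and for autoregressive block models by \citet{WXY}.

For a single two-state process, it is well known that time averaging loses information \citep{EW,HS}; see also \citet{Heino}. \citet{BLMT} study block models with the same link persistence as here, and observe that it multiplies the effective degree by $1-\alpha$. \citet{ADL} give recovery thresholds for block models with Markov edges. The link between thresholds, entrywise transformations and a $\chi^2$-type information appears in \citet{HLM} and \citet{PWBM}. We know of no earlier exact minimax constants for the lazy process, or of the transition at $n^{2/3}$.

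\subsection{Our contributions}

\begin{enumerate}
\item[(a)] We prove lower bounds for all estimators based on the snapshots, and for all estimators based on $A$. The bound in the second row comes from a construction in which variation among the $p_{ij}$ conceals a change in their mean.
\item[(b)] We construct matching estimators. One ingredient is an efficient estimator of $p_{ij}$ that is exactly unbiased. Another is a denoising lemma that requires small row norms of the signal, with no condition on its rank or operator norm.
\item[(c)] We find the exact threshold for weak recovery of two communities from $A$, when links are rare and pairs have unknown random effects. Here the constant is determined throughout the transition window.
\end{enumerate}

For the estimation of $P$, we obtain only bounds in the window $N\rho\sqrt{Nd}\asymp1$ when just $A$ is observed, and we do not treat $N\rho\asymp1$. Our upper bounds assume $\log^6n$ where \eqref{eq:source} assumes $\log^3n$. We do not address the Laplacian or changepoint results of \citet{CCMNB}.

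\section{Main results}\label{sec:main}

The parameters $T,d,\rho$ depend on $n$. Our standing assumption is that $\alpha\in(0,1)$ is fixed and
\begin{equation}\tag{H}\label{eq:H}
n,T\to\infty,\qquad d=o(n),\qquad 3d/n\le\rho\le1,\qquad \frac{\min(Nd,\,d/\rho)}{\log^6n}\to\infty .
\end{equation}
Estimators may use $\alpha,T,d,\rho$ and independent randomness. Write
\[
r_n(c):=\inf_{\hat P}\ \sup_{P\in\cP(d,\rho)}\P\Big(\|\hat P-P\|>c\sqrt{d/N}\Big),
\]
and set $\underline c:=\sup\{c:r_n(c)\to1\}$ and $\overline c:=\inf\{c:r_n(c)\to0\}$. The subscript ``full'' means that $\hat P$ sees all the snapshots, and ``agg'' means that it sees only $A$. We drop the bars when the two numbers agree.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:H}.
\begin{enumerate}
\item[(A)] If $N\rho\to0$, then $c_\full=1$.
\item[(B)] If $N\rho\to0$ and $N\rho\sqrt{Nd}\to\gamma\in[0,\infty]$, then
\[
\Big(1+\frac{\alpha\gamma^2}{\gamma^2+576\pi^2\alpha}\Big)^{1/2}\le\underline c_\agg\le\overline c_\agg\le\min\Big\{1+\frac\gamma2,\ \sqrt{1+\alpha}\Big\}.
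\]
In particular, $c_\agg=1$ if and only if $\gamma=0$, and $c_\agg=\sqrt{1+\alpha}$ if $\gamma=\infty$.
\item[(C)] If $N\rho\to\infty$ and $\rho\to\rho_0\in[0,1]$, then
\[
c_\full=2\Big(\max_{0\le p\le\rho_0}\kappa(p)\Big)^{1/2},\qquad c_\agg=2\sqrt{1+\alpha}.
\]
The second constant is attained by $A/T$.
\end{enumerate}
For all the lower bounds, the last condition in \eqref{eq:H} can be weakened to $Nd\to\infty$ and $d/\rho\gg\log n$.
\end{theorem}

Some condition on $d/\rho$ is needed. The following elementary bound shows that, when $d\le1$, no estimator can remove the logarithm from \eqref{eq:source}.

\begin{proposition}\label{prop:log}
Let $n\to\infty$, $d\le1$ and $Nd\ge\log n$, with $\alpha$ and $T$ otherwise arbitrary. Then every estimator based on the snapshots satisfies
\[
\sup_{P\in\cP(d,1)}\P\Big(\|\hat P-P\|\ge\tfrac18\sqrt{d\log n/N}\Big)\to1 .
\]
\end{proposition}

\subsection{An application: community estimation}\label{sec:comm}

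Fix $\theta>0$ and let the labels $x\in\{\pm1\}^n$ be uniform. Let $\nu_+$ and $\nu_-$ be probability measures on $[0,\rho]$ with means
\[
\mu_\pm=\frac dn\Big(1\pm\frac{\theta}{\sqrt{Nd}}\Big).
\]
Given $x$, draw $p_{ij}\sim\nu_{x_ix_j}$ independently for $i<j$, and run the lazy IER process. Point masses give the two-community lazy block model of \citet{CCMNB}. For every choice of $\nu_\pm$, each snapshot is the same stochastic block model, with edge probabilities $\mu_\pm$.

We say that weak recovery is \emph{possible} if some unit-vector estimator $\hat u$, not depending on $\nu_\pm$, satisfies $\liminf_n\inf_{\nu_\pm}n^{-1}\E\langle\hat u,x\rangle^2>0$. It is \emph{impossible} if, for some sequence $\nu_\pm$, every unit-vector estimator has $n^{-1}\E\langle\hat u,x\rangle^2\to0$, even one that knows $\nu_\pm$.

\begin{theorem}\label{thm:comm}
Assume \eqref{eq:H}, $N\rho\to0$, and $\frac14N(\rho-d/n)\sqrt{Nd}\to\Gamma\in[0,\infty]$. Put $\Gamma_c:=\alpha/\sqrt{1+\alpha}$ and
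\[
\theta_*:=\begin{cases}\Gamma+\sqrt{1-\Gamma^2/\alpha}&\text{if }\Gamma\le\Gamma_c,\\[2pt] \sqrt{1+\alpha}&\text{if }\Gamma\ge\Gamma_c.\end{cases}
\]
From all the snapshots, weak recovery is possible if $\theta>1$ and impossible if $\theta<1$. From $A$, it is possible if $\theta>\theta_*$ and impossible if $\theta<\theta_*$.
\end{theorem}

For $\Gamma\ge\Gamma_c$, the threshold is attained by the leading eigenvector of $A$ after its average entry is subtracted. In that range, no use of $A$ has a lower threshold than this simple spectral method. For $\Gamma<\Gamma_c$, the threshold is attained by first mixing $A$ with its binarization.

\section{Proofs}\label{sec:proofs}

Constants $c,C$ may depend on $\alpha$ and on auxiliary parameters that are held fixed. We prove uniform statements by fixing an arbitrary sequence of parameters. We use three lemmas, which are proved after Theorem \ref{thm:main}.

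The first concerns one pair. Let $X_1,\dots,X_T$ be its path, with parameter $p$, and put $a=\sum_tX_t$. For $\lambda\in[0,1]$, define
\[
S_\lambda:=\lambda\,\frac aT+(1-\lambda)\frac{\one\{a>0\}}N .
\]
Let $g(k)=\beta\alpha^{k-1}$, $k\ge1$, be the geometric law, and put $h:=g*g-2g$. Under $g$, the ratio $(g*g)(k)/g(k)=(k-1)\beta/\alpha$ has mean $1$ and variance $1/\alpha$. Hence, for real $u$ and $b$,
\begin{equation}\label{eq:quad}
\sum_{k\ge1}\frac{(u\,g(k)+b\,h(k))^2}{g(k)}=(u-b)^2+\frac{b^2}\alpha .
\end{equation}

\begin{lemma}\label{lem:pair}
The following hold, with limits taken as $T\to\infty$.
\begin{enumerate}
\item[(a)] The path has Fisher information $\mathcal I(p)=\frac1{pq}+\frac{N-1}{p\kappa(p)}$. The divergence between path laws satisfies $\KL(p'\|p)\le3N(p-p')^2/p$ for $p'\le p\le1/2$ and all $\alpha,T$. If $p\to0$ and $p'/p\to1$, then $\KL(p'\|p)\sim N(p-p')^2/(2p)$.
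\item[(b)] $\E S_1=p$ and $\Var S_1=(1+\alpha+o(1))pq/N$. If $N\rho\to0$, then uniformly in $p\le\rho$,
\[
\E S_\lambda=p-(1-\lambda)\big(\tfrac12+o(1)\big)Np^2,\qquad \E S_\lambda^2=(1+\alpha\lambda^2+o(1))\,p/N .
\]
\item[(c)] For fixed $\epsilon\in(0,1/4)$ there is a function $S_*$ of the path such that, uniformly in $p\in[0,1]$,
\[
\E S_*=p,\qquad \Var S_*=\Big(\frac{\kappa(p)}{1-2\epsilon}+o(1)\Big)\frac pN .
\]
\item[(d)] Each $S\in\{S_\lambda,S_*\}$ satisfies $\P\big(|S-\E S|>y(\sqrt{p/N}+1/N)\big)\le Ce^{-cy}$ for $y\ge0$.
\item[(e)] Let $U$ be an independent uniform variable on $[0,1)$. If $p\to0$ and $Np\to\infty$, then $((a+U)/T-p)/\sqrt{(1+\alpha)p/N}$ converges to $\mathcal N(0,1)$ in total variation.
\item[(f)] For $1\le k\le T$ and $z\ne z'$, put
\[
G(z,k):=\frac{\P_{p=z/N}(a=k)}{z},\qquad H(z,z',k):=2\,\frac{G(z',k)-G(z,k)}{z'-z}.
\]
If $z,z'\to0$ and $k$ is fixed, then $G\to g(k)$ and $H\to h(k)$. There are $z_0>0$ and $\alpha_1<\sqrt\alpha$ such that, for $z,z'\in(0,z_0]$,
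\[
c\,\alpha^k/k\le G(z,k)\le C\alpha_1^k,\qquad |H(z,z',k)|\le C\alpha_1^k .
\]
\end{enumerate}
\end{lemma}

For $\delta>0$, let $f_\delta$ be the odd continuous function that vanishes on $[0,2]$ and satisfies
\[
f_\delta(\theta+1/\theta)=\theta\min\{1,(\theta-1)/\delta\},\qquad\theta\ge1 .
\]
It acts on a symmetric matrix through its eigenvalues.

\begin{lemma}\label{lem:matrix}
Let $W$ be a symmetric $n\times n$ matrix with zero diagonal and independent centred entries above it. Suppose that $\P(|W_{ij}|>y\eta_n)\le Ce^{-cy}$ for $y\ge0$, where $\eta_n\log^3n\to0$. Put $\sigma_i^2=\sum_j\E W_{ij}^2$.
\begin{enumerate}
\item[(a)] If $\max_i\sigma_i\le1+o(1)$, then $\|W\|\le2+\oP(1)$.
\end{enumerate}
Suppose further that $\max_i|\sigma_i-1|\to0$.
\begin{enumerate}
\item[(b)] Let $\Theta$ be deterministic and symmetric, with $\max_i\sum_j\Theta_{ij}^2\to0$. Let $E$ be any symmetric random matrix with $\|E\|=\oP(1)$. Then
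\[
\|f_\delta(\Theta+W+E)-\Theta\|\le1+\delta+\oP(1).
\]
\item[(c)] Let $v$ be a deterministic unit vector with $\|v\|_\infty\to0$, and fix $\theta>1$. Then $\lambda_{\max}(\theta vv^\top+W)\ge\theta+1/\theta-\oP(1)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:bayes}
Let $m\to\infty$. Let $(\xi,O)$ be a random pair, whose law may depend on $m$, with $|\xi|\le K$ and $\liminf\E\Var(\xi\mid O)\ge r_0>0$. Estimators below are functions of the observations $O$ and of independent randomness.
\begin{enumerate}
\item[(a)] For independent copies $(\xi_i,O_i)_{i\le m}$, every estimator satisfies $m^{-1}\sum_i(\hat\xi_i-\xi_i)^2\ge r_0-\oP(1)$.
\item[(b)] For independent copies $(\xi_{ij},O_{ij})_{i<j\le m}$, let $\Xi$ be the symmetric matrix $(\xi_{ij})$ with zero diagonal. Every estimator satisfies $\|\hat\Xi-\Xi\|\ge(2\sqrt{r_0}-\oP(1))\sqrt m$.
\end{enumerate}
\end{lemma}

We bound Bayes risks with the van Trees inequality \citep{GL}. Let $\varpi_K$ be the density $K^{-1}\cos^2(\pi y/2K)$ on $[-K,K]$. Suppose that $\xi\sim\varpi_K$ and $b\sim\varpi_B$ are independent parameters of a smooth model. For a real number $\zeta$, let $I$ be its Fisher information in the direction $\partial_\xi+\zeta\partial_b$. Then
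\begin{equation}\label{eq:vt}
\E\Var(\xi\mid O)\ge\big(\E I+\pi^2/K^2+\zeta^2\pi^2/B^2\big)^{-1}.
\end{equation}
When there is no parameter $b$, take $\zeta=0$. To show that $r_n(c)\to1$, it suffices to find a prior that gives $\cP(d,\rho)$ probability tending to one, and under which every estimator errs by more than $c\sqrt{d/N}$ with probability tending to one.

\begin{proof}[Proof of Theorem \ref{thm:main} (A) and (B)]
\textbf{Upper bounds.} Let $S$ be $S_*$, $S_1$ or $S_0$, and let $v$ be $(1-2\epsilon)^{-1}$, $1+\alpha$ or $1$, respectively. Form the matrix $Y$ by applying $S$ to each pair, and put $\sigma^2=vd/N$. By Lemma \ref{lem:pair}(b,c), $\Var Y_{ij}=(v+o(1))p_{ij}/N$. Thus row $i$ of $(Y-\E Y)/\sigma$ has total variance $d_i/d+o(1)$, where $d_i=\sum_jp_{ij}$. By Lemma \ref{lem:pair}(d), its entries satisfy the tail condition of Lemma \ref{lem:matrix}, with
\begin{equation}\label{eq:eta}
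\eta_n=\sqrt{\rho/d}+1/\sqrt{Nd}=o(\log^{-3}n).
\end{equation}

We equalize the row variances by adding noise. Let $\hat d_i$ be $\sum_jY_{ij}$, clipped to $[0,d]$. Truncate the normalized entries at $C\eta_n\log n$ and apply Bernstein's inequality. This gives
\[
\max_i|\hat d_i-d_i|=O_\P(\sigma\sqrt{\log n})+O(N\rho d)=\oP(d).
\]
Put $s_i=1+\delta-d_i/d$ and $\hat s_i=1+\delta-\hat d_i/d$. Both lie in $[\delta,1+\delta]$. Let $R$ be an independent symmetric matrix of random signs with zero diagonal, and set
\[
R(s)_{ij}=R_{ij}\Big(s_is_j\Big/\sum_ks_k\Big)^{1/2}.
\]
Row $i$ of $R(s)$ has total variance $s_i+O(1/n)$. Since $R(s)$ is $R$ multiplied on both sides by a diagonal matrix, and $\|R\|=O_\P(\sqrt n)$, we have $\|R(\hat s)-R(s)\|=\oP(1)$. Therefore
\[
\widetilde Y:=\frac{Y/\sigma+R(\hat s)}{\sqrt{1+\delta}}=\Theta+W+E,\qquad \Theta:=\frac{\E Y}{\sigma\sqrt{1+\delta}},
\]
where $W$ and $E$ are as in Lemma \ref{lem:matrix}(b). Moreover, $\sum_j\Theta_{ij}^2\le\rho d/\sigma^2\le N\rho\to0$. The estimator $\hat P=\sigma\sqrt{1+\delta}\,f_\delta(\widetilde Y)$ thus satisfies
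\[
\|\hat P-P\|\le\big((1+\delta)^{3/2}+\oP(1)\big)\sqrt{vd/N}+\|\E Y-P\|.
\]
The last term vanishes for $S_*$ and $S_1$. For $S_0$, when $\gamma<\infty$, bounding it by the largest absolute row sum gives
\[
\|\E Y-P\|\le(\tfrac12+o(1))N\rho d=(\gamma/2+o(1))\sqrt{d/N}.
\]
Both $S_0$ and $S_1$ are functions of $a$. Letting $\delta,\epsilon\downarrow0$ proves the upper bounds.

\medskip\noindent
\textbf{Lower bound in (A).} Let $V_1,V_2$ be disjoint sets of $m=\lfloor n/2\rfloor$ vertices, and put $d'=(1-\epsilon)d$. Only pairs between $V_1$ and $V_2$ will have positive probability. Draw $\xi_i\sim\varpi_K$ independently for $i\in V_1$, and set
\begin{equation}\label{eq:rowmean}
p_{ij}=\frac{d'+\xi_i\sqrt{d'/N}}m,\qquad j\in V_2 .
\end{equation}
Since $Nd\to\infty$ and $d/m\le\rho$, we have $P\in\cP(d,\rho)$ for large $n$. By Lemma \ref{lem:pair}(a), the information about $\xi_i$ in row $i$ is $\mathcal I(p_{ij})\,d'/(Nm)$, which tends to $1$ uniformly. So \eqref{eq:vt} allows $r_0=(1+\pi^2/K^2)^{-1}$.

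Given $\hat P$, define $\hat\xi_i$ by $\sum_{j\in V_2}\hat P_{ij}=d'+\hat\xi_i\sqrt{d'/N}$. Applying $\hat P-P$ to the unit vector $\one_{V_2}/\sqrt m$ gives
\begin{equation}\label{eq:rows}
\|\hat P-P\|\ge\sqrt{d'/N}\,\Big(\frac1m\sum_{i\in V_1}(\hat\xi_i-\xi_i)^2\Big)^{1/2}.
\end{equation}
Apply Lemma \ref{lem:bayes}(a), and then let $K\to\infty$ and $\epsilon\downarrow0$.

\medskip\noindent
\textbf{Lower bound in (B).} The case $\gamma=0$ follows from (A). Otherwise fix $0<B<\sqrt{1-\epsilon}\,\gamma/24$. Keep $V_1,V_2,d'$ and $\xi_i$, and give each row a second independent parameter $b_i\sim\varpi_B$. Put $D'=Nd'$, $z_1=Nd/m$ and $z_2=N\rho$. By \eqref{eq:H}, $z_2-z_1\ge(\frac13-o(1))N\rho$. For a row with parameters $(\xi,b)$, define $w_1,w_2$ by
\[
mz_1w_1=\frac{D'}2+\xi\sqrt{D'}-s,\qquad mz_2w_2=\frac{D'}2+s,\qquad s:=\frac{2b\sqrt{D'}}{z_2-z_1}.
\]
The choice of $B$ gives $|s|\le D'/4$ for large $n$. Both $mz_1w_1$ and $mz_2w_2$ are then at least $D'/5$, and $w_1+w_2\le(D'+K\sqrt{D'})/(Nd)\le1$. Let the entries $p_{ij}$, $j\in V_2$, of this row be independent, equal to $d/m$ with probability $w_1$, to $\rho$ with probability $w_2$, and to $0$ otherwise.

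The conditional mean of $p_{ij}$ is the right side of \eqref{eq:rowmean}, whatever the value of $b_i$. Chernoff's bound gives $\P(P\notin\cP(d,\rho))\le ne^{-cd/\rho}\to0$. Each row sum has conditional variance at most $\rho d=o(d/N)$. So \eqref{eq:rows} still holds, up to an error $\oP(\sqrt{d/N})$.

Given $(\xi,b)$, the $m$ counts in the row are independent with law $F$, where
\[
F(k)=z_1w_1G(z_1,k)+z_2w_2G(z_2,k),\qquad 1\le k\le T .
\]
For $\partial=\partial_\xi+\zeta\partial_b$ and these $k$,
\[
m\,\partial F(k)=\sqrt{D'}\,\big(G(z_1,k)+\zeta H(z_1,z_2,k)\big).
\]
By Lemma \ref{lem:pair}(f), $F(0)\to1$ and $m\,\partial F(0)=O(\sqrt{D'})$. The directional information in the row is therefore
\[
m\sum_{k=0}^T\frac{(\partial F(k))^2}{F(k)}=\sum_{k=1}^T\frac{\big(G(z_1,k)+\zeta H(z_1,z_2,k)\big)^2}{mF(k)/D'}+O(D'/m).
\]
Here $D'/m\le N\rho\to0$. Each denominator tends to $g(k)$, and the summands are at most $Ck(\alpha_1^2/\alpha)^k$. By dominated convergence and \eqref{eq:quad}, the information tends to $(1-\zeta)^2+\zeta^2/\alpha$, uniformly in $(\xi,b)$. Finally,
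\[
\min_\zeta\Big\{(1-\zeta)^2+\zeta^2\Big(\frac1\alpha+\frac{\pi^2}{B^2}\Big)\Big\}=\Big(1+\frac{\alpha B^2}{B^2+\pi^2\alpha}\Big)^{-1}.
\]
Apply \eqref{eq:vt} and Lemma \ref{lem:bayes}(a). Then let $K\to\infty$, $\epsilon\downarrow0$ and $B\uparrow\gamma/24$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (C)]
For the upper bounds, apply $S_*$ or $S_1$ to each pair. The resulting matrix is unbiased. Its row variances are at most $(v+o(1))d/N$, where $v=\max_{p\le\rho_0}\kappa(p)/(1-2\epsilon)$ or $v=1+\alpha$, respectively. Lemma \ref{lem:matrix}(a) applies by \eqref{eq:eta}, and gives the constant $2\sqrt v$. Let $\epsilon\downarrow0$.

For the lower bounds we choose a centre $p_*$ and a variance $V$.
\begin{itemize}
\item If all snapshots are observed, let $p_*=\rho/2$ when $\rho_0=0$, and let $p_*$ be any fixed point of $(0,\rho_0)$ otherwise. Put $V=\kappa(p_*)p_*/N$.
\item If only $A$ is observed, let $p_*=\max\{2d/n,\min(\rho/2,N^{-1/2})\}$, so that $p_*\to0$. Put $V=(1+\alpha)p_*/N$.
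\end{itemize}
In both cases $Np_*\to\infty$, so $\sqrt V=o(p_*)$. Let $m=\lfloor d/(p_*+K\sqrt V)\rfloor$. Then $m\sim d/p_*\to\infty$, and $m\le n$ for large $n$. Set $p_{ij}=p_*+\xi_{ij}\sqrt V$ for $i<j\le m$, with independent $\xi_{ij}\sim\varpi_K$, and give all other pairs probability zero. Then $P\in\cP(d,\rho)$ for large $n$.

In the first case, the information about $\xi_{ij}$ is $V\mathcal I(p_{ij})$, which tends to $1$ uniformly. So \eqref{eq:vt} allows $r_0=(1+\pi^2/K^2)^{-1}$. In the second case, observing $a_{ij}$ is equivalent to observing $((a_{ij}+U)/T-p_*)/\sqrt V$. Given $\xi_{ij}$, this variable converges in total variation to $\mathcal N(\xi_{ij},1)$, by Lemma \ref{lem:pair}(e). Since $\xi_{ij}$ is bounded, its Bayes risk converges to that of the Gaussian model, and \eqref{eq:vt} allows the same $r_0$.

Lemma \ref{lem:bayes}(b) now gives $\|\hat P-P\|\ge(2\sqrt{r_0}-\oP(1))\sqrt{mV}$. Here $mV\sim\kappa(p_*)d/N$ in the first case, and $mV\sim(1+\alpha)d/N$ in the second. Let $K\to\infty$ and, in the first case, optimize over $p_*$.
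\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
The path is a stationary Markov chain that jumps from $0$ to $1$ with probability $\beta p$, and from $1$ to $0$ with probability $\beta q$. With $\mathcal F_s$ its natural filtration,
\begin{equation}\label{eq:mix}
\E(X_t\mid\mathcal F_s)=p+\alpha^{t-s}(X_s-p),\qquad s\le t .
\end{equation}
Put $Z_t=(X_t-\alpha X_{t-1})/\beta$. Given $\mathcal F_{t-1}$, it has mean $p$ and variance $v_{X_{t-1}}$, where
\[
v_0=p(1-\beta p)/\beta,\qquad v_1=q(1-\beta q)/\beta .
\]
We also use the renewal representation of \citet{CCMNB}. The refresh times cut $\{1,\dots,T\}$ into intervals of lengths $\tau_r$, which are i.i.d.\ with law $g$ until the last one is cut short. Then $a=\sum_r\tau_rI_r$, with independent Bernoulli$(p)$ variables $I_r$.

\medskip\noindent
\textbf{(a).} The initial state has information $1/(pq)$, and each transition has information $q/v_0+p/v_1$. Using $p^2+q^2=1-2pq$ and $p^3+q^3=1-3pq$, we find
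\begin{equation}\label{eq:info}
\Big(\frac q{v_0}+\frac p{v_1}\Big)^{-1}=\frac{v_0v_1}{qv_1+pv_0}=\frac{p\kappa(p)}\beta .
\end{equation}
This gives $\mathcal I(p)$. With $\kl$ the Bernoulli divergence and $q'=1-p'$,
\[
\KL(p'\|p)=\kl(p',p)+(T-1)\big[q'\kl(\beta p',\beta p)+p'\kl(\beta q',\beta q)\big].
\]
The inequality follows from $\kl(y',y)\le(y-y')^2/(y(1-y))$ and $1-\beta q\ge p$. The asymptotic formula follows by Taylor expansion, since $p'\kl(\beta q',\beta q)=O(p(p-p')^2)$.

\medskip\noindent
\textbf{(b).} By \eqref{eq:mix}, $\operatorname{Cov}(X_s,X_t)=pq\alpha^{|s-t|}$, which gives $\Var S_1$. When $N\rho\to0$, inclusion--exclusion gives
\[
\P(a>0)=1-q(1-\beta p)^{T-1}=Np-\big(\tfrac12+o(1)\big)(Np)^2 .
\]
Now use $\E S_0^2=\E S_0/N$, $\E S_0S_1=p/N$ and $p^2=o(p/N)$.

\medskip\noindent
\textbf{(c).} Define the following functions of $p$:
\[
\omega_0=\frac{v_1}{qv_1+pv_0},\qquad\omega_1=\frac{v_0}{qv_1+pv_0}.
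\]
The denominator is at least $\alpha/(2\beta)$, so both are bounded and Lipschitz on $[0,1]$. They satisfy $q\omega_0+p\omega_1=1$. By \eqref{eq:info}, they also satisfy $q\omega_0^2v_0+p\omega_1^2v_1=p\kappa(p)/\beta$.

Split $\{1,\dots,T\}$ into consecutive intervals $\mathcal T_1,\mathcal T_2,\mathcal T_3$, with $|\mathcal T_1|=|\mathcal T_3|=\ell=\lfloor\epsilon T\rfloor$. Let $\tilde p$ be the average of $X_t$ over $\mathcal T_1$. Set
\[
w_t=\frac{\omega_{X_{t-1}}(\tilde p)}{|\mathcal T_2|}\quad(t\in\mathcal T_2),\qquad \Delta=1-\sum_{t\in\mathcal T_2}w_t,\qquad w_t=\frac\Delta\ell\quad(t\in\mathcal T_3),
\]
and let $S_*=\sum_{t>\ell}w_tZ_t$. The weights are predictable, are $O(1/T)$, and sum to exactly one. Hence $S_*-p=\sum_tw_t(Z_t-p)$ is a sum of martingale differences. It has mean zero and variance $\sum_t\E w_t^2v_{X_{t-1}}$.

For $t\in\mathcal T_2$, condition on $\mathcal F_\ell$. Using \eqref{eq:mix}, $\E|X_\ell-p|\le2p$, $v_0\le p/\beta$ and $\E(\tilde p-p)^2=O(1/T)$, we get
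\[
\E\,\omega_{X_{t-1}}(\tilde p)^2v_{X_{t-1}}=p\kappa(p)/\beta+O\big(pT^{-1/2}+p\alpha^{t-\ell}\big).
\]
So $\mathcal T_2$ contributes the claimed variance. Next, let $\bar p$ be the average of $X_{t-1}$ over $t\in\mathcal T_2$. Then $\Delta=(\tilde p-\bar p)(\omega_1(\tilde p)-\omega_0(\tilde p))$, so $\Delta$ is bounded and $\E\Delta^2=O(1/T)$. For $t\in\mathcal T_3$, conditioning on $\mathcal F_{T-\ell}$ gives
\[
\E\Delta^2v_{X_{t-1}}\le Cp\big(T^{-1}+\alpha^{t-(T-\ell)}\big).
\]
Thus $\mathcal T_3$ contributes only $O(p/T^2)$.

\medskip\noindent
\textbf{(d).} Choose $s>0$ with $\sum_ke^{sk}g(k)\le2$. There are at most $T$ renewal intervals, so $\E e^{sa}\le(1+p)^T$. Hence $\P(a>T(p+u)/s)\le e^{-Tu}$ for $u>0$. Let $M=\sum_tw_t(Z_t-p)$, for any predictable weights with $|w_t|\le C/T$. Its increments are $O(1/T)$, and its predictable variation is at most $C(p+a/T)/T$. The martingale Bernstein inequality of \citet{Freedman} therefore gives
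\[
\P(|M|>u)\le3\exp\Big(-\frac{cNu^2}{p+u}\Big).
\]
For $u=y(\sqrt{p/N}+1/N)$ and $y\ge1$, this is at most $3e^{-cy}$. That covers $S_*$. It also covers $S_1$, because $S_1-p=T^{-1}\sum_{t\ge2}(Z_t-p)+O(1/T)$. Finally, $0\le S_0\le1/N$.

\medskip\noindent
\textbf{(e).} By the law of large numbers, in probability,
\[
\frac1T\sum_r\tau_r^2\to\frac{1+\alpha}\beta,\qquad\frac1T\sum_r\tau_r^3=O(1),\qquad\frac1T\#\{r:\tau_r=1\}\to\beta^2 .
\]
It suffices to prove the claim conditionally on lengths with these properties. Lyapunov's theorem then gives weak convergence, since $Tp\to\infty$. Moreover, $a$ has an independent binomial summand with at least $cT$ trials. The binomial law is unimodal, so
\[
\sum_k|\P(a=k+1)-\P(a=k)|\le C/\sqrt{Tp}.
\]
The density $\phi_T$ of the normalized variable therefore satisfies $\|\phi_T(\cdot+y)-\phi_T\|_1\le C|y|$. So it is within $Cy$, in $L^1$, of its convolution with $\mathcal N(0,y^2)$. For fixed $y>0$, that convolution converges in $L^1$ to the density of $\mathcal N(0,1+y^2)$, by weak convergence and Scheff\'e's lemma. Let $y\downarrow0$.

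\medskip\noindent
\textbf{(f).} The function $G(\cdot,k)$ is a polynomial, so we may take $z$ complex. There are at most $\binom{k-1}{j-1}T^j$ paths whose $k$ ones form $j$ runs. The weight of each has modulus at most $|p|^j(\alpha+|p|)^{k-j}(1+|p|)^T$. Since $T|p|\le|z|/\beta$, summing over $j$ gives
\[
|G(z,k)|\le\beta^{-1}e^{|z|/\beta}\big(\alpha+2|z|/\beta\big)^{k-1}.
\]
Choose $z_0<1/2$ so that $\alpha_1:=\alpha+4z_0/\beta<\sqrt\alpha$. The upper bounds follow from this estimate on $|z|\le2z_0$ and Cauchy's inequality. For real $z\in(0,z_0]$, each of the $T-k+1\ge T/k$ paths with a single run has probability at least $cp\alpha^k$. This gives the lower bound.

Now fix $z\neq0$, $k$ and $j$. Paths with a one at time $1$ or $T$ contribute $O(1/T)$. There are $\binom{k-1}{j-1}\binom{T-k-1}j$ other paths, each of weight $(1+o(1))(\beta p)^j\beta^j\alpha^{k-j}e^{-z}$. Hence
\[
G(z,k)\to e^{-z}\sum_{j\ge1}\frac{z^{j-1}}{j!}\,g^{*j}(k)=g(k)+\frac z2h(k)+O(z^2).
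\]
By Vitali's theorem, the functions and their derivatives converge uniformly near $0$. This gives both limits.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:matrix}]
Truncate the entries at $C\eta_n\log n$ and recentre them. For large $C$, this changes $W$ by $\oP(1)$ in norm, and each $\sigma_i$ by $o(1)$. So we may assume that $|W_{ij}|\le R_n=o(\log^{-2}n)$.

Let $c_{ij}$, $i<j$, be the creation operators on a full Fock space. They are isometries with orthogonal ranges, and the operators $c_{ij}+c_{ij}^*$ form a free semicircular family. Put
\[
L=\sum_{i<j}(\E W_{ij}^2)^{1/2}\,(e_ie_j^\top+e_je_i^\top)\otimes c_{ij}.
\]
Then $L^*(M\otimes1)L=\E[WMW]\otimes1$ for every deterministic $M$.

We use the following case of the sharp matrix concentration theorem of \citet[\S2.3.2]{BvH}. Suppose that $\max_i\sigma_i$ is bounded, and let $M$ be deterministic and symmetric. With probability at least $1-2n^{-2}$,
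\begin{equation}\label{eq:bvh}
\spec(M+W)\subseteq\spec(M\otimes1+L+L^*)+[-\varepsilon_n,\varepsilon_n],
\end{equation}
where $\varepsilon_n=C(R_n^{1/2}\log^{3/4}n+R_n^{1/3}\log^{2/3}n+R_n\log n)$. In our setting $\varepsilon_n\to0$. Since $\|L\|=\max_i\sigma_i$, taking $M=0$ proves (a). The rest of the proof has three steps.

\medskip\noindent
\textbf{Step 1: an exact model.} Let $J$ be the adjacency operator of the half-line on $\ell^2(\{0,1,\dots\})$, and put $J_\theta=J+\theta e_0e_0^*$. Solving the eigenvalue recurrence shows that $\spec J_\theta=[-2,2]$ for $|\theta|\le1$. For $|\theta|>1$ there is one further, simple, eigenvalue $\theta+1/\theta$. Its unit eigenvector $\psi$ is proportional to $(\theta^{-j})_{j\ge0}$, so $\psi_0^2=1-\theta^{-2}$. We claim that
\begin{equation}\label{eq:jacobi}
\|f_\delta(J_\theta)-\theta e_0e_0^*\|\le1+\delta\qquad\text{for all real }\theta .
\end{equation}
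For $|\theta|\le1+\delta$, the two terms are semidefinite of the same sign, and each has norm at most $1+\delta$. For larger $|\theta|$, the left side equals $|\theta|\,\|\psi\psi^*-e_0e_0^*\|=|\theta|(1-\psi_0^2)^{1/2}=1$.

Define polynomials by $Q_0=1$, $Q_1(y)=y$ and $Q_{j+1}=yQ_j-Q_{j-1}$. Let $\sw$ be a self-adjoint operator and $\spr$ an orthogonal projection on a Hilbert space $\cH$. Suppose that
\begin{equation}\label{eq:pair}
\|\sw\|\le2,\qquad \spr\, Q_j(\sw)\,\spr=0\quad\text{for all }j\ge1 .
\end{equation}
Since $Q_iQ_j=Q_{|i-j|}+Q_{|i-j|+2}+\dots+Q_{i+j}$, the map $e_j\otimes y\mapsto Q_j(\sw)y$ is an isometry from $\ell^2\otimes\spr\cH$ into $\cH$. By the recurrence, its range reduces $\sw$, and $\sw$ acts there as $J\otimes1$. So, for a bounded self-adjoint $\sx=\spr\sx\spr$,
\[
\sw+\sx\cong(J\otimes1+e_0e_0^*\otimes\sx)\oplus\sw',\qquad\|\sw'\|\le2 .
\]
By the spectral theorem for $\sx$, the first summand is a direct integral of operators $J_\theta$. Using \eqref{eq:jacobi} and $f_\delta(\sw')=0$, we conclude that \eqref{eq:pair} implies
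\begin{equation}\label{eq:conseq}
\spec(\sw+\theta\spr)\subseteq\spec J_\theta\qquad\text{and}\qquad\|f_\delta(\sw+\sx)-\sx\|\le1+\delta .
\end{equation}

\medskip\noindent
\textbf{Step 2: passage to the limit.} Bounded sequences of operators $(M_n)$, modulo sequences that tend to zero in norm, form a $C^*$-algebra with norm $\limsup\|M_n\|$. We represent it faithfully on a Hilbert space. Continuous functional calculus commutes with taking classes. Consequently, the spectrum of the class of a self-adjoint sequence consists of the subsequential limits of points of $\spec M_n$.

Let $\Pi$ be any sequence of deterministic orthogonal projections on $\mathbb R^n$ with $\max_i\Pi_{ii}\to0$. We show that the classes $\sw$ of $W$ and $\spr$ of $\Pi$ satisfy \eqref{eq:pair} almost surely.

First consider the classes $\sL$ of $L$ and $\spr'$ of $\Pi\otimes1$. The assumption on the $\sigma_i$ gives $\sL^*\sL=1$. The matrix $\E[W\Pi W]$ has diagonal entries $\sum_k\Pi_{kk}\E W_{ik}^2$ and off-diagonal entries $\Pi_{ij}\E W_{ij}^2$. Its absolute row sums are therefore at most $(2+o(1))\max_k\Pi_{kk}$. Hence $\sL^*\spr'\sL=0$, that is, $\spr'\sL=0$. Induction using $\sL^*\sL=1$ gives
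\[
Q_j(\sL+\sL^*)=\sum_{r=0}^j\sL^r(\sL^*)^{j-r}.
\]
So $(\sL+\sL^*,\spr')$ satisfies \eqref{eq:pair}.

Combine the first part of \eqref{eq:conseq} for this pair with \eqref{eq:bvh} and the Borel--Cantelli lemma. Almost surely, $\spec(\sw+\theta\spr)\subseteq\spec J_\theta$ for all rational $\theta$, and hence for all real $\theta$ by continuity. In particular, $\|\sw\|\le2$.

Fix $u\in(0,1)$, and put $z=u+1/u$ and $\mathsf r=(z-\sw)^{-1}$. Let $y$ be a spectral point of $\spr\mathsf r\spr$ on the range of $\spr$. Then $y>0$ and $y\in\spec(\mathsf r^{1/2}\spr\,\mathsf r^{1/2})$, so $z-\sw-\spr/y$ is not invertible. Thus $z\in\spec J_{1/y}$, which forces $y=u$. We have proved that
\begin{equation}\label{eq:res}
\spr\,(u+1/u-\sw)^{-1}\spr=u\,\spr,\qquad0<u<1 .
\end{equation}
Since $(u+1/u-\sw)^{-1}=\sum_{j\ge0}u^{j+1}Q_j(\sw)$, comparing coefficients gives \eqref{eq:pair}.

For (c), take $\Pi=vv^\top$. By \eqref{eq:res}, $v^\top(z-W)^{-1}v\to u$. If $u>1/\theta$, then $z-W-\theta vv^\top$ eventually has a negative eigenvalue. Let $u\downarrow1/\theta$.

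\medskip\noindent
\textbf{Step 3: proof of (b).} By passing to subsequences, we may assume that $\|E\|\to0$ almost surely. Then $W'=W+E$ also has class $\sw$. Put $\chi_n=\max_i(\Theta^2)_{ii}$, and let $\Pi$ be the spectral projection of $\Theta$ for the eigenvalues of modulus greater than $\chi_n^{1/4}$. Since $\Theta^2-\chi_n^{1/2}\Pi$ is positive semidefinite, $\Pi_{ii}\le\chi_n^{1/2}\to0$.

Let $\Theta_K$ be $\Theta$ with its eigenvalues clipped to $[-K,K]$. Its class $\sx$ satisfies $\sx=\spr\sx\spr$. Step 2 and \eqref{eq:conseq} give
\begin{equation}\label{eq:clipped}
\limsup_n\|f_\delta(\Theta_K+W')-\Theta_K\|\le1+\delta .
\end{equation}

It remains to remove the clipping. Put $\varphi(y)=y-f_\delta(y)$. This function is continuous and vanishes at infinity, and
\[
f_\delta(\Theta+W')-\Theta=W'-\varphi(\Theta+W').
\]
The same identity holds for $\Theta_K$. Let $\mathcal R=(\Theta+W'-\mathrm i)^{-1}$ and $\mathcal R_K=(\Theta_K+W'-\mathrm i)^{-1}$. The resolvent identity gives
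\[
\mathcal R-\mathcal R_K=(1-\mathcal RW')\big[(\Theta-\mathrm i)^{-1}-(\Theta_K-\mathrm i)^{-1}\big](1-W'\mathcal R_K),
\]
which has norm at most $2(1+\|W'\|)^2/K$. By the Stone--Weierstrass theorem, $\varphi$ is a uniform limit on $\mathbb R$ of polynomials in $(y\pm\mathrm i)^{-1}$. Therefore
\[
\lim_{K\to\infty}\limsup_n\|\varphi(\Theta+W')-\varphi(\Theta_K+W')\|=0 .
\]
Together with \eqref{eq:clipped}, this proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bayes}]
Let $\mathcal O$ be the $\sigma$-field generated by the observations and the estimator's randomness. Given $\mathcal O$, the parameters are independent, and the law of each depends only on its own observation.

\medskip\noindent
\textbf{(a).} We may clip $\hat\xi_i$ to $[-K,K]$. Given $\mathcal O$, the squared errors are independent and bounded, with means at least $\Var(\xi_i\mid O_i)$. These conditional variances are i.i.d.\ and bounded. Apply Chebyshev's inequality to each of the two averages.

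\medskip\noindent
\textbf{(b).} We may take $\hat\Xi$ symmetric. Put $r=\E\Var(\xi\mid O)$, and write
\[
\frac{\Xi-\hat\Xi}{\sqrt{mr}}=Z+M,\qquad Z:=\frac{\Xi-\E(\Xi\mid\mathcal O)}{\sqrt{mr}},
\]
where $M$ is $\mathcal O$-measurable. Unconditionally, $Z$ is a Wigner matrix whose entries have variance $1/m$ and are bounded by $C/\sqrt m$. So its spectral distribution converges to the semicircle law $\mu_{\rm sc}$, $\|Z\|\le3$ with probability tending to one, and each moment of $\|Z\|$ is bounded. If $\|Z\|\le3$ and $\|M\|>5$, then $\|Z+M\|>2$ already. We may therefore assume that $\|M\|\le5$.

Fix an odd integer $k$. Given $\mathcal O$, the entries of $Z$ are still independent and centred. A walk contributing to $\E((Z^k)_{ij}\mid\mathcal O)$ uses each of its edges at least twice, so it visits at most $(k-1)/2$ vertices other than $i$. The absolute row sums of $\E(Z^k\mid\mathcal O)$ are thus $O(m^{-1/2})$. It follows that
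\[
\E\big(m^{-1}\tr MZ^k\mid\mathcal O\big)=O(m^{-1/2}).
\]
Resampling one entry of $Z$ changes $m^{-1}\tr MZ^k$ by at most $Cm^{-3/2}(1+\|Z\|)^{k-1}$. By the Efron--Stein inequality, its conditional variance has expectation $O(1/m)$. Hence $m^{-1}\tr MZ^k=\oP(1)$, and
\[
\|Z+M\|\ge\frac{\tr Z^{k+1}+\tr MZ^k}{\tr|Z|^k}=\frac{\int y^{k+1}\,d\mu_{\rm sc}}{\int|y|^k\,d\mu_{\rm sc}}+\oP(1).
\]
The last ratio tends to $2$ as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:log}]
Support $P$ on a matching of $\lfloor n/2\rfloor$ pairs. Put $\Delta=\frac14\sqrt{d\log n/N}\le d/4$. Give each pair, independently and uniformly, the value $d/2$ or $d/2-\Delta$. By Lemma \ref{lem:pair}(a), the two path laws have divergence at most $\frac38\log n$. By the Bretagnolle--Huber inequality, the Bayes error for one pair is at least $\frac14n^{-3/8}$. By independence, the probability of identifying all the values is at most $(1-\frac14n^{-3/8})^{\lfloor n/2\rfloor}\to0$. On the event $\|\hat P-P\|<\Delta/2$, rounding the entries of $\hat P$ identifies all of them.
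\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comm}]
Write $\mu=d/n$ and $D=Nd$. Note that $N\mu\to0$ and $\rho\le\frac32(\rho-\mu)$.

\medskip\noindent
\textbf{Recovery.} Form $Y$ by applying $S_*$ or $S_\lambda$ to each pair, with $\lambda=1$ if $\Gamma=\infty$. Given $x$, the entries are independent, and for $i\neq j$ we have $\E(Y_{ij}\mid x)=\bar\mu+\Delta x_ix_j$ for constants $\bar\mu,\Delta$. Their variances are $(v+o(1))\mu/N$, where $v=(1-2\epsilon)^{-1}$ for $S_*$ and $v=1+\alpha\lambda^2$ for $S_\lambda$. Since $\rho\le1/N$ eventually, Lemma \ref{lem:pair}(d) shows that they have exponential tails on the scale $1/N$.

For $S_*$ and $S_1$, unbiasedness gives $n\Delta=\theta\sqrt{d/N}$. For $S_\lambda$ with $\Gamma<\infty$, we use
\[
\int p^2\,d\nu_+-\int p^2\,d\nu_-\le\rho\mu_+-\mu_-^2=(1+o(1))\mu(\rho-\mu).
\]
Lemma \ref{lem:pair}(b) then gives $n\Delta=O(\sqrt{d/N})$ and
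\[
n\Delta\ge\big(\theta-(1-\lambda)\Gamma-o(1)\big)\sqrt{d/N}.
\]

Let $\bar Y$ be the average off-diagonal entry of $Y$. Then $n(\bar Y-\bar\mu)=O_\P(|\Delta|+\sqrt{\mu/N})=\oP(\sqrt{d/N})$. The missing diagonal contributes only $O(\mu)=o(\sqrt{d/N})$ in norm. Hence
\[
\frac{Y-\bar Y\one\one^\top}{\sqrt{vd/N}}=\theta_n\frac{xx^\top}n+W+E,\qquad\theta_n:=\frac{n\Delta}{\sqrt{vd/N}}=O(1),
\]
where $\|E\|=\oP(1)$ and, given $x$, the matrix $W$ satisfies the assumptions of Lemma \ref{lem:matrix}. Suppose that $\liminf\theta_n>\theta'>1$, and let $\hat u$ be the leading unit eigenvector of the left side. Parts (a) and (c) of that lemma give
\[
\theta_n\langle\hat u,x\rangle^2/n\ge\theta'+1/\theta'-2-\oP(1),
\]
which is weak recovery.

For $S_*$ with small $\epsilon$, this covers every $\theta>1$. For $S_1$, it covers $\theta>\sqrt{1+\alpha}$. For $S_\lambda$, it covers $\theta>(1-\lambda)\Gamma+\sqrt{1+\alpha\lambda^2}$. If $\Gamma\le\Gamma_c$, the choice $\lambda=\Gamma/\sqrt{\alpha(\alpha-\Gamma^2)}\le1$ makes the last expression equal to $\theta_*$.

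\medskip\noindent
\textbf{Impossibility.} We start with a standard second moment argument; compare \citet{BMVVX}. Let $F_\pm$ be the law of the observation on a pair with $x_ix_j=\pm1$. Put $F_0=(F_++F_-)/2$, $\phi=(F_+-F_-)/(2F_0)$ and $\chi=\sum F_0\phi^2$. Let $\E_0$ denote expectation when the observations $O_{ij}$ are i.i.d.\ with law $F_0$. The likelihood ratio given $x$ is $\Lambda_x=\prod_{i<j}(1+x_ix_j\phi(O_{ij}))$, and
\[
\E_0\Lambda_x\Lambda_{x'}=\prod_{i<j}(1+\chi x_ix_jx_i'x_j')\le e^{\chi\langle x,x'\rangle^2/2}.
\]
Let $x'$ be an independent copy of $x$. By the Cauchy--Schwarz inequality, every unit-vector estimator satisfies
\[
\E\langle\hat u,x\rangle^2=\E_0\big\langle\hat u\hat u^\top,\E_x[\Lambda_xxx^\top]\big\rangle\le\Big(\E\,\langle x,x'\rangle^2e^{\chi\langle x,x'\rangle^2/2}\Big)^{1/2}.
\]
If $\limsup n\chi<1$, Hoeffding's inequality shows that the right side is $O(\sqrt n)$, so recovery is impossible.

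When all snapshots are observed, take $\nu_\pm=\delta_{\mu_\pm}$. The logarithmic mean is at most the arithmetic mean, so
\[
4\chi\le\sum(F_+-F_-)\log(F_+/F_-)=\KL(\mu_+\|\mu_-)+\KL(\mu_-\|\mu_+).
\]
By Lemma \ref{lem:pair}(a), this is asymptotic to $4\theta^2/n$. That settles $\theta<1$.

When only $A$ is observed and $\theta<\theta_*$, put $b_*=\min(\Gamma,\Gamma_c)$ and $b=b_*\theta/\theta_*$. Then $(\theta_*-b_*)^2+b_*^2/\alpha=1$, and either $b<\Gamma$ or $b=0$. Take
\[
\nu_-=\delta_{\mu_-},\qquad \nu_+=(1-s)\delta_{\mu_+}+s\Big[\frac{\mu_+}\rho\delta_\rho+\Big(1-\frac{\mu_+}\rho\Big)\delta_0\Big],\qquad s=\frac{4b}{N(\rho-\mu_+)\sqrt D}.
\]
For large $n$ we have $s\in[0,1]$, and the means are $\mu_\pm$ as required. With $z_\pm=N\mu_\pm$ and $1\le k\le T$,
\[
F_-(k)=z_-G(z_-,k),\qquad F_+(k)=z_+\Big[G(z_+,k)+\frac{2b}{\sqrt D}H(z_+,N\rho,k)\Big].
\]
We have $\sqrt D\,(z_+-z_-)=2\theta N\mu\to0$. So Lemma \ref{lem:pair}(f) gives
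\[
\frac{F_0(k)}{N\mu}\to g(k),\qquad\frac{\sqrt D\,(F_+(k)-F_-(k))}{2N\mu}\to\theta g(k)+b\,h(k).
\]
The first ratio is at least $c\alpha^k/k$, and the second is at most $C\alpha_1^k$ in modulus. The value $k=0$ contributes $O(N\mu)=o(1)$ to $n\chi$. Since $nN\mu=D$, dominated convergence and \eqref{eq:quad} yield
\[
n\chi\to(\theta-b)^2+b^2/\alpha=(\theta/\theta_*)^2<1 .\qedhere
\]
\end{proof}

\end{document}
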